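# Testing proportional hazards for a specified covariate without a model for the other covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized covariate is tested for proportional hazards when the other $d$ covariates act on the hazard in an unspecified way, with Hölder smoothness $s\ge0$. Right censoring is allowed. A test with guaranteed finite-sample level is constructed, and it is shown to attain the detection boundary, with no logarithmic loss. For a dichotomous covariate and $0<s<d/4$, the boundary is $n^{-1/2}$ if the log-hazard rates cross, $n^{-(d+4s)/(3d+4s)}$ if they go away, and $n^{-4s/(d+4s)}$ if they approach. Without smoothness, going away is detectable at the cube-root rate, whereas moderate approaching is not detectable at all. A third level of the covariate restores the rate $n^{-1/2}$.

## 1 Introduction

A test of proportional hazards (PH) for a specified covariate $z$ should tell whether this covariate, and not some other one, violates the model of Cox [5]. However, the tests of Grambsch and Therneau [8], Kvaløy and Neef [14], Bagdonavičius and Levulienė [2] and Hafdi [9] are calibrated under the Cox model for all covariates. Scheike and Martinussen [20] and Kraus [13] allow the other covariates $w$ to have time-varying coefficients, but keep the log-linear form. The hypothesis which concerns $z$ alone is
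$$\lambda(t|z,w)=e^{bz}\lambda(t|w),\tag{1}$$
with $\lambda(t|w)$ unspecified. Estimation in this model was studied by Sasieni [19] and Dabrowska [6].

It is known that neglected heterogeneity attenuates a hazard ratio [4], and recent work shows that a waning effect is not identified without restrictions on heterogeneity [15, 17]. To our knowledge, it has not been determined how large a departure from (1) must be to be detectable.

We solve this problem for a randomized covariate and the alternatives of [2], whose log-hazard rates cross, go away or approach. Within the Cox model, all three patterns are detectable at the rate $n^{-1/2}$. If the level must hold under (1), they have different boundaries. For dichotomous $z$ these are as follows.

| Log-hazard rates | $s=0$ | $0<s<d/4$ | $s\ge d/4$ |
|---|---|---|---|
| cross | see Section 6 | $n^{-1/2}$ | $n^{-1/2}$ |
| go away, from a fixed nonzero distance | $n^{-1/3}$ | $n^{-(d+4s)/(3d+4s)}$ | $n^{-1/2}$ |
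| approach, from a fixed nonzero distance | $1$ | $n^{-4s/(d+4s)}$ | $n^{-1/2}$ |

One test attains all these rates. It needs no smoothness in time, and no smoothness in $w$ of the covariate density or of the censoring law. Theorem 2 also gives the dependence of the boundary on the initial distance.

Several ideas are borrowed. The exponent $4s/(d+4s)$ is that of quadratic functionals [3]. Bounding the error of a preliminary fit by a U-statistic follows Robins and van der Vaart [18]. Short durations were used to escape frailty in Weibull mixtures by Honoré [10] and Ishwaran [12]. The lower bounds use the second moment method [11]. The intermediate rate comes from a sign identity, (12) below, and from a prior whose scale in $w$ changes with time.

## 2 Modeling the hypothesis and the alternatives

Follow-up ends at time $1$. The covariate $z$ takes values in a finite set $\mathcal Z\subset\mathbb R$ containing $0$ and $1$, and $w\in[0,1]^d$.

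Fix $s\ge0$ and $L\ge1$. For $s>0$, let $\ell$ be the largest integer smaller than $s$. Let $\|g\|_s$ be the maximum of the supremum norms of the derivatives of $g$ up to order $\ell$ and of the $(s-\ell)$-Hölder constants of those of order $\ell$. For $s=0$, set $\ell=0$ and $\|g\|_0=\sup|g|$.

Denote by $\mathcal H$ the class of measurable functions $\lambda(t|w)\ge0$ such that $\|\lambda(t|\cdot)\|_s\le L$ for all $t$. The hypothesis $H_0$ states that (1) holds with $|b|\le L$ and $\lambda\in\mathcal H$. Cumulative hazards are denoted by $\Lambda$, with the same indices as the hazards.

The alternatives of [2] can be written as
$$\lambda(t|z,w)=e^{\beta z+f(\gamma z,t)}\lambda^*(t|w),\qquad \lambda^*(t|w)=e^{\vartheta^Tw}\lambda_0(t),\tag{2}$$
$$f(\gamma,t)=-\log\bigl\{e^\gamma-(e^\gamma-1)\exp(-e^\gamma\Lambda_0(t))\bigr\}.$$
The vector $\vartheta$ and the positive continuous function $\lambda_0$ are fixed but unknown, and $\|\lambda^*(t|\cdot)\|_s\le L/2$. The parameters $\beta,\gamma\in[-L/4,L/4]$ may depend on $n$.

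The letters $c,K$ denote positive constants which may change from line to line. In statements about $H_0$ they depend only on $s,d,L,\mathcal Z$. Elsewhere they may also depend on the fixed components of the alternative.

Direct calculation gives
$$f(\gamma,0)=0,\quad |f(\gamma,t)|\le|\gamma|,\quad c\le-\frac{\partial_tf(\gamma,t)}{\gamma}\le K,\quad f(\gamma,t)=-\gamma F(t)+O(\gamma^2),\tag{3}$$
where $F=1-e^{-\Lambda_0}$. So the log-hazard ratio
$$l(t)=\beta+f(\gamma,t)$$
of the levels $1$ and $0$ is monotone. For $\gamma\neq0$, the log-hazard rates go away if $\beta\gamma\le0$ and initially approach if $\beta\gamma>0$. They can cross only if $|\gamma|>|\beta|$.

Set $\kappa=4s/(d+4s)$ and
$$\rho_n^{a}(x)=\max\{n^{-1/2},\,xn^{-\kappa}\},\qquad \rho_n^{g}(x)=\max\{n^{-1/2},\,(x/n)^{1/(3-2\kappa)}\}.\tag{4}$$
The detection boundary will be
$$\rho_n=\rho^a_n(|\beta|)\ \text{ if }\beta\gamma>0,\qquad \rho_n=\rho^g_n(|\beta|)\ \text{ if }\beta\gamma\le0.$$
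Note that
$$\sqrt n\rho_n^g(x)=\{\sqrt n\rho_n^a(x)\}^{1/(3-2\kappa)},\qquad 3-2\kappa>1.\tag{5}$$
Hence $\rho_n^g\le\rho_n^a$, and $\rho_n^g(x_n)=o(x_n)$ whenever $\sqrt nx_n\to\infty$.

## 3 Test statistic

The data are $(X_i,\delta_i,Z_i,W_i)$, $i=1,\dots,n$, with $n\ge4$. Here $X=T\wedge C$ and $\delta=\mathbf 1_{\{T\le C\}}$. Write $N(t)=\mathbf 1_{\{X\le t,\delta=1\}}$ and $Y(t)=\mathbf 1_{\{X\ge t\}}$.

**Assumptions A.**

a) The observations are i.i.d.

b) $W$ has a density $p$ with $1/L\le p\le L$.

c) The probabilities $\pi_z(w)=P(Z=z|W=w)\ge1/L$ are known.

d) Given $W$, the censoring time $C$ is independent of $(T,Z)$. It has a hazard rate bounded by $L$ on $[0,1)$, and its remaining mass is at $1$.

Assumption c) holds in randomized experiments. Assumption d) lets censoring depend on $W$, but not on $Z$. The functions $p$ and $G(t|w)=P(C\ge t|W=w)$ are unknown.

From now on $H_0$ is the set of all laws which satisfy the hypothesis and Assumptions A. The law given by (2), with fixed $p$ and $G$, is denoted by $Q_{\beta,\gamma}$. Set $\iota_z=\mathbf 1_{\{Z=z\}}/\pi_z(W)$.

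**Preliminary fit.** Let $m=\lfloor n/2\rfloor$. The first $n-m$ units supply a working hazard $\tilde\lambda\in\mathcal H$ and an early time point $\tau$.

Fit the Cox model to those of them with $Z=0$, by partial likelihood and the Breslow estimator. Among the members of $\mathcal H$ of Cox form, choose $\tilde\lambda$ whose cumulative hazard is nearest to this fit in supremum norm, up to $1/n$. Take $\tilde\lambda=0$ if the fit does not exist.

Both estimators have error $O_P(n^{-1/2})$, uniformly in $t$, in an i.i.d. Cox model with bounded covariates and hazards, nonsingular information and $P(Y(1)=1)>0$ [1]. Under $Q_{\beta,\gamma}$ the group $Z=0$ follows such a model, which does not depend on $\beta,\gamma$. Since $\lambda^*\in\mathcal H$,
$$\sup_{t,w}|\tilde\Lambda(t|w)-\Lambda^*(t|w)|=O_P(n^{-1/2})\quad\text{under }Q_{\beta,\gamma}.\tag{6}$$
Under $H_0$ no accuracy of $\tilde\lambda$ is required.

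Let $\hat a$ be the absolute value of the mean of $(\iota_1-\iota_0)\delta$ over the first part of the sample, truncated at $1$. Set
$$\hat\rho=\rho_n^g(\hat a),\qquad \tau=1/(n\hat\rho^2)\in[1/n,1],\qquad D_n(t)=t^2(nt)^{-\kappa}.$$
As $\hat\rho^{3-2\kappa}\ge\hat a/n$, we have
$$\sqrt{\tau/n}=\tau\hat\rho,\qquad D_n(\tau)\le\tau\hat\rho/\hat a.\tag{7}$$

**Residuals.** For $|b|\le L$ and $r=e^{bz}$, set
$$R_z(b,t)=\iota_z\int_0^te^{r\tilde\Lambda(u|W)}\bigl\{r^{-1}dN(u)-Y(u)\,d\tilde\Lambda(u|W)\bigr\}.\tag{8}$$
The residual $R_0(t)$ does not depend on $b$. Let $\bar R_z$ be the mean over the last $m$ units, and set
$$U(b,t)=\bar R_0(t)-\bar R_1(b,t).$$

For $t\in[1/n,1]$, divide $[0,1]^d$ into cubes of side $h=1/\lceil(nt)^{2/(d+4s)}\rceil$. Let $\Pi$ be the orthogonal projection of $L^2[0,1]^d$ onto the functions which are polynomials of degree at most $\ell$ on each cube, and let $\Pi(w,w')$ be its kernel. Let $\nu_t$ be the sum of Lebesgue measure on $[0,t]$ and a unit mass at $t$. Summing over the last $m$ units, set
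$$\hat V(t)=\frac1{m(m-1)}\sum_{i\ne j}\Pi(W_i,W_j)\int R_{0i}(u)R_{0j}(u)\,\nu_t(du),$$
$$\hat D(t)=\max\{\hat V(t),0\}+D_n(t).$$

**The test.** Call $b\in[-L,L]$ *compatible* if
$$\operatorname{dist}\bigl(U(b,t),\ b\cdot[0,M\hat D(t)]\bigr)\le M\sqrt{t/n}\quad\text{for }t\in\{\tau,\tfrac13,\tfrac23,1\}.\tag{9}$$
The hypothesis is rejected if no $b$ is compatible.

In the rest of this section, moments are conditional on the first part of the sample. Set $\Delta(t|w)=\Lambda(t|0,w)-\tilde\Lambda(t|w)$ and $\Phi_r(x)=\int_0^xe^{-ry}dy$.

**Lemma 1.** *Under $H_0$ and under $Q_{\beta,\gamma}$,*
$$ER_z(b,t)=E\,\Phi_r\bigl(r^{-1}\Lambda(t\wedge C|z,W)-\tilde\Lambda(t\wedge C|W)\bigr),\tag{10}$$
$$E\sup_{|b|\le L}|\bar R_z(b,t)-ER_z(b,t)|^2\le Kt/n.\tag{11}$$

*Proof.* Put $x(u)=r^{-1}\Lambda(u|z,W)-\tilde\Lambda(u|W)$. Given $W$, $C$ and $Z=z$, the integral in (8) has mean $\int_0^{t\wedge C}e^{-rx(u)}dx(u)$. Since $E(\iota_z|W,C)=1$, this gives (10).

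Both $|R_z|$ and $|\partial_bR_z|$ are at most $K(N(t)+t)$, whose second moment is at most $Kt$. So (11) follows from the inequality $\sup_b|g(b)|\le|g(0)|+\int_{-L}^L|g'(b)|\,db$. ∎

**Lemma 2.** *Let $t\in[1/n,1]$ and $V(t)=E\hat V(t)$. Under $H_0$ and under $Q_{\beta,\gamma}$:*

1. $0\le V(t)\le K\sup\Delta^2$;
2. $E\Delta^2(t\wedge C|W)\le K\{V(t)+D_n(t)\}$;
3. $\operatorname{Var}\hat V(t)\le KD_n(t)\{V(t)+D_n(t)\}$.

*Proof.* Write $\|\cdot\|$ for the norm of $L^2[0,1]^d$, $\Delta_u=\Delta(u|\cdot)$ and $g_u(w)=p(w)E\{R_0(u)|W=w\}$. Then
$$V(t)=\int\|\Pi g_u\|^2\nu_t(du).$$
The conditional form of (10) gives $|g_u|\le K\sup|\Delta|$, which proves the first claim.

Set $q_u=p\,G(u|\cdot)e^{-\Delta_u}$. Then $c\le q_u\le K$ and $|\partial_uq_u|\le K$, and
$$g_u=\int_0^uq_v\,d\Delta_v=q_u\Delta_u-\int_0^u\Delta_v\,\partial_vq_v\,dv.$$
Since $\|\Delta_u\|_s\le2Lu$, Taylor's formula gives $\|\Delta_u-\Pi\Delta_u\|\le Kuh^s$. Therefore
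$$c\|\Delta_u\|^2\le\langle q_u\Delta_u,\Pi\Delta_u\rangle+\langle q_u\Delta_u,\Delta_u-\Pi\Delta_u\rangle\le\|\Delta_u\|\bigl\{\|\Pi(q_u\Delta_u)\|+Kuh^s\bigr\}.$$
It follows that
$$\|\Delta_u\|\le K\Bigl\{\|\Pi g_u\|+uh^s+\int_0^u\|\Delta_v\|dv\Bigr\}.$$
By Gronwall's inequality, $\|\Delta_v\|$ may be replaced by $\|\Pi g_v\|$ on the right. Hence, by Assumptions A b) and d),
$$E\Delta^2(t\wedge C|W)\le K\int\|\Delta_u\|^2\nu_t(du)\le K\{V(t)+t^2h^{2s}\}.$$
As $t^2h^{2s}\le D_n(t)$, the second claim follows.

We have $E\{\int R_0^2\,d\nu_t|W\}\le Kt$. By the Cauchy–Schwarz inequality, the first projection $\int R_0(u)\,\Pi g_u(W)\,\nu_t(du)$ of the kernel of $\hat V$ has second moment at most $KtV(t)$. The kernel itself has second moment at most $Kt^2\iint\Pi^2\le Kt^2h^{-d}$. Thus
$$\operatorname{Var}\hat V(t)\le K\{tV(t)/n+t^2h^{-d}/n^2\}.$$
Finally, $t/n\le D_n(t)$ and $t^2h^{-d}/n^2\le2^dD_n^2(t)$. ∎

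**Theorem 1.** *If $M$ exceeds a constant depending only on $\alpha,s,d,L,\mathcal Z$, then the test has level $\alpha$ under $H_0$ for every $n\ge4$.*

*Proof.* Let $b$ be the true value, and write $\Delta$ for $\Delta(t\wedge C|W)$. For $|b|,|y|\le L$,
$$e^{-y}-\exp(-e^by)=y\int_0^be^v\exp(-e^vy)\,dv,$$
which is $by$ times a factor in $[c,K]$. So (10) gives
$$EU(b,t)=E\{\Phi_1(\Delta)-\Phi_{e^b}(\Delta)\}=bB(t),\qquad cE\Delta^2\le B(t)\le KE\Delta^2.\tag{12}$$
By (11), Lemma 2 and Chebyshev's inequality, with probability at least $1-\alpha$ we have, at all four time points,
$$|U(b,t)-bB(t)|\le K_\alpha\sqrt{t/n},\qquad |\hat V(t)-V(t)|\le V(t)/2+K_\alpha D_n(t).$$
The second inequality and Lemma 2 imply $0\le B(t)\le K'_\alpha\hat D(t)$. Thus $b$ is compatible if $M\ge\max(K_\alpha,K'_\alpha)$. ∎

Identity (12) explains the rates. An error in the working model biases $U$ in one direction only, the one which imitates approaching. To imitate going away, a law in $H_0$ must also have the wrong hazard ratio near $t=0$. On $[0,t]$, the ratio is seen with noise $(nt)^{-1/2}$ and possible bias $|b|D_n(t)/t$. The point $\tau$ balances these two terms.

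For $s=0$, the bound $E\Delta^2\le L^2D_n(t)$ is automatic. The level is then preserved even if some components of $W$ are unobserved.

## 4 Power under local alternatives

Write $P^n\varphi$ for the rejection probability of a test $\varphi$ when the observations have law $P$.

**Theorem 2.** *Let $\mathcal Z=\{0,1\}$, $\beta=\beta_n$ and $\gamma=\gamma_n$.*

1. *If $|\gamma|/\rho_n\to\infty$, then the power of the test (9), with any fixed $M$, against $Q_{\beta,\gamma}$ tends to $1$.*
2. *If $|\gamma|/\rho_n\to0$, then every sequence of tests satisfies*
$$Q^n_{\beta,\gamma}\varphi_n\le\sup_{P\in H_0}P^n\varphi_n+o(1).$$
3. *If $s=0$, there is $c_0>0$ such that, for $0<\gamma/\beta\le c_0$, this inequality holds for every $n$ without the term $o(1)$.*

*Parts 2 and 3 remain true if $p$ and $G$ are known.*

A fixed $\beta\ne0$ gives the last two rows of the table in Section 1. If the hazards cross and $s>0$, then $|\beta|n^{-\kappa}=o(|\gamma|)$, which gives the first row.

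Part 2 also has a consequence for existing procedures. Let $s<d/4$ and fix $\beta\ne0$. Suppose that the limiting power of a test against $\gamma=x/\sqrt n$ tends to $1$ as $x\to\infty$, as for the score test of [2]. Then its maximal rejection probability under $H_0$ tends to $1$.

*Proof of part 1.* Here $\Delta=\Lambda^*-\tilde\Lambda$. The argument of $\Phi_r$ in (10) is $\Delta+A_z$, where
$$A_z(t|w)=\int_0^t\{e^{(\beta-b)z+f(\gamma z,u)}-1\}\,d\Lambda^*(u|w)=O(t).$$
We have
$$\Phi_r(\Delta+A_z)=\Phi_r(\Delta)+e^{-r\Delta}\Phi_r(A_z)=\Delta+\Phi_r(A_z)+O(\Delta^2+t|\Delta|).$$
Since $A_0=0$, relations (6) and (11) give
$$\bar R_z(b,t)-\bar R_0(t)=E\Phi_r\bigl(A_z(t\wedge C|W)\bigr)+O_P(\sqrt{t/n}).\tag{13}$$
This holds uniformly in $b$, at $t=\tau$ and at any fixed $t>0$. In particular, $U(b,t)=J(b,t)+O_P(\sqrt{t/n})$, where
$$J(b,t)=\int_0^tE\{Ge^{-e^bA_1}\lambda^*\}(u|W)\,(1-e^{l(u)-b})\,du=\int_0^t\omega_b(u)\{b-l(u)\}\,du$$
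and $c\le\omega_b\le K$.

By Lemma 2 and (6), $\hat D(t)=O_P(D_n(t)+1/n)$. Also $1/n\le\sqrt{t/n}$. So there are $M_n=O_P(1)$ such that every compatible $b$ satisfies
$$\operatorname{dist}\bigl(J(b,t),\ b\cdot[0,M_nD_n(t)]\bigr)\le M_n\sqrt{t/n},\qquad t\in\{\tau,\tfrac13,\tfrac23,1\}.\tag{14}$$
All stochastic bounds below are uniform over compatible $b$.

By the mean value theorem, any interval $[t,t']$ contains a point $u$ with
$$|b-l(u)|\le K|J(b,t')-J(b,t)|/(t'-t).$$
Apply this to the first and last thirds of $[0,t_*]$, where $t_*\in(0,1]$ is fixed. By (3), the values of $l$ at the two points differ by at least $c|\gamma|$. Hence
$$|b-\beta|+|\gamma|\le K\max_{i=1,2,3}|J(b,it_*/3)|.\tag{15}$$
Apply it also to $[0,\tau]$. By (3), (7) and (14), every compatible $b$ satisfies
$$|b-\beta|\le K|\gamma|\tau+KM_n\hat\rho\,(1+|b|/\hat a).\tag{16}$$
Finally, $E(\iota_1-\iota_0)\delta=E\{e^{-\Lambda(C|0,W)}-e^{-\Lambda(C|1,W)}\}$. The mean value theorem and the bound $G\ge e^{-L}$ give
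$$\hat a=\Bigl|\int_0^1\omega(u)l(u)\,du\Bigr|+O_P(n^{-1/2}),\qquad c\le\omega\le K.\tag{17}$$

Set $a=|\beta|+|\gamma|$, and note that $\sqrt n|\gamma|\to\infty$. Passing to subsequences, it suffices to treat two cases.

*Case 1: $an^{-\kappa}=o(|\gamma|)$.* Then $\kappa>0$. By (14) and (15) with $t_*=1$,
$$|b-\beta|+|\gamma|\le KM_n\bigl(|b-\beta|n^{-\kappa}+an^{-\kappa}+n^{-1/2}\bigr)=o_P(1)\,(|b-\beta|+|\gamma|).$$
So with probability tending to $1$, no compatible $b$ exists.

*Case 2: $|\gamma|=O(an^{-\kappa})$.* If $\beta\gamma>0$, then $|\beta|n^{-\kappa}=o(|\gamma|)=o(an^{-\kappa})$, so $\beta=o(|\gamma|)$. Put $\sigma=-\operatorname{sign}\gamma$. For either sign of $\beta\gamma$ we therefore have
$$\sigma\beta\ge|\beta|-o(|\gamma|),\qquad \sigma f(\gamma,u)\ge c|\gamma|u.$$
By (17), $ca\le\hat a\le Ka$ with probability tending to $1$.

Since $\sqrt n\,an^{-\kappa}\to\infty$, formula (5) shows that $\tau\to0$ in probability. It also shows that, with probability tending to $1$,
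$$\hat\rho\le K\{\rho_n^g(|\beta|)+\rho^g_n(|\gamma|)\}=o(|\gamma|).$$
Inserting $|b|\le a+|b-\beta|$ in (16), we obtain $b-\beta=o_P(|\gamma|)$.

Thus $\sigma b\ge-o_P(|\gamma|)$, and (14) at $t=1$ gives $\sigma J(b,1)\ge-o_P(|\gamma|)$. On the other hand,
$$\sigma J(b,1)=\int_0^1\omega_b(u)\{\sigma(b-\beta)-\sigma f(\gamma,u)\}\,du\le-c|\gamma|+o_P(|\gamma|).$$
Again, with probability tending to $1$, no compatible $b$ exists. ∎

The lower bounds use the following formula.

**Lemma 3.** *Let $P,P',\bar P$ satisfy Assumptions A with the same $p$ and $G$. Let their hazards $\lambda,\lambda',\bar\lambda$ lie in $[c,K]$, and let $S,S',\bar S$ be their survival functions. Then*
$$\int\frac{dP\,dP'}{d\bar P}-1=E\int_0^1G\,\frac{SS'}{\bar S}\,\frac{(\lambda-\bar\lambda)(\lambda'-\bar\lambda)}{\bar\lambda}\,dt,\tag{18}$$
*where the expectation is over $(Z,W)$. In particular, the total variation distance $\|P^n-\bar P^n\|$ tends to $0$ if $nE\int_0^1(\lambda-\bar\lambda)^2dt\to0$.*

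*Proof.* Put $\tilde S=SS'/\bar S$. Given $(Z,W)$, observed failures contribute $\int_0^1G\tilde S\lambda\lambda'/\bar\lambda\,dt$ to the integral on the left. Censored observations contribute
$$E\tilde S(C)=1-\int_0^1G\tilde S(\lambda+\lambda'-\bar\lambda)\,dt.$$
Adding these gives (18). For the last claim, take $P'=P$ and recall that the chi-squared divergence of $P^n$ from $\bar P^n$ is $(\int dP^2/d\bar P)^n-1$. ∎

*Proof of parts 2 and 3.* If $\sqrt n\gamma\to0$, compare $Q_{\beta,\gamma}$ with $Q_{\beta,0}\in H_0$ by Lemma 3. Passing to subsequences, we may therefore suppose that $\sqrt n|\gamma|\ge c$ and that $\beta\gamma$ has a constant sign.

Then $\sqrt n\rho_n\to\infty$. So the maxima in (4) are attained by their second terms, and $\rho_n\le|\beta|$. Set
$$\zeta=|\gamma|/\rho_n\to0,\qquad \varepsilon^2=|\gamma/\beta|\le\zeta.$$
We construct random laws $P_\xi\in H_0$ such that $E_\xi P_\xi^n$ is close to $Q^n_{\beta,\gamma}$.

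*Step 1: time scales.* If $\beta\gamma>0$, take $b=\beta$ and the single index $j=0$, with $t_0=1$, $I_0=[0,1]$ and $\chi_0\equiv1$.

If $\beta\gamma<0$, take
$$b=\beta-2\gamma,\qquad t_0=1/(n\rho_n^2),\qquad t_j=2^jt_0,\qquad I_j=[t_j/2,2t_j].$$
The index $j$ runs from $0$ to the first value with $t_j\ge1$. Let $\chi_j$ be the tent function supported on $I_j$ with peak $1$ at $t_j$. Then $\chi=\sum_j\chi_j$ lies in $[0,1]$ and equals $1$ on $[t_0,1]$.

In both cases $nt_0\ge1$ for large $n$, and
$$\varepsilon^2t_0^{-1}(nt_0)^\kappa=\zeta.\tag{19}$$
Define
$$\mu(u)=b^{-1}\{1-e^{l(u)-b}\}\lambda_0(u),\qquad v_j(t)=\Bigl(\int_0^t\chi_j\mu\,du\Bigr)^{1/2}.$$
By (3), $\mu(u)\asymp\varepsilon^2u$ in the first case and $\mu(u)\asymp\varepsilon^2$ in the second. The tent functions satisfy $\chi_j^2(t)\le4t_j^{-1}\int_0^t\chi_j$. With a dot denoting the time derivative, $\dot v_j=\chi_j\mu/(2v_j)$. So in both cases
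$$v_j(t)\le K\varepsilon\sqrt t,\qquad 0\le\dot v_j(t)\le K\varepsilon t_j^{-1/2}\mathbf 1_{I_j}(t).\tag{20}$$

*Step 2: random hazards.* Let $\psi$ be a smooth function equal to $1$ on $[0,1]^d$ and supported in $[-1,2]^d$. Let $\xi_{ji}$, $i\in\mathbb Z^d$, be independent and uniform on $[0,1]$. Set
$$h_j=(nt_0)^{-2/(d+4s)}\,2^{-j/(2s+1)},\qquad \eta_j(w)=\cos\Bigl\{2\pi\sum_i\xi_{ji}\,\psi(w/h_j-i)\Bigr\}.$$
Then $\|\eta_j\|_s\le Kh_j^{-s}$. For every $w$, one of the coefficients $\psi(w/h_j-i)$ equals $1$. So $\eta_j(w)$ is the cosine of a uniform angle, and
$$k(x)=\log Ee^{-x\eta_j(w)}=x^2/4+O(x^4)$$
does not depend on $w$ or $j$.

Put
$$H_b(x)=b^{-1}\{e^{-b}k(e^bx)-k(x)\}.$$
The ratio $H_b(x)/x^2$ extends to a smooth function of $(b,x)\in\mathbb R^2$. At $x=0$ it equals $(e^b-1)/(4b)>0$. Invert the map $x\mapsto x\{H_b(x)/x^2\}^{1/2}$ near zero. This gives functions $\Psi_b$ with
$$\Psi_b(0)=0,\qquad H_b(\Psi_b(y))=y^2.$$
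On a fixed neighbourhood of zero, each of their derivatives is bounded uniformly in $|b|\le L$.

Define
$$x_j(t,w)=\Psi_b\bigl(e^{\vartheta^Tw/2}v_j(t)\bigr),\qquad \Lambda_\xi=\Lambda^*+\sum_j\{x_j\eta_j+k(x_j)\}.$$
Then
$$\lambda_\xi-\lambda^*=\sum_j\dot x_j\{\eta_j+k'(x_j)\},$$
and at each $t$ at most three terms are nonzero. Since $h_j^{-s}\le(nt_0)^{\kappa/2}2^{j/2}$, relations (19) and (20) give
$$\|\lambda_\xi(t|\cdot)-\lambda^*(t|\cdot)\|_s\le K\max_j\varepsilon t_j^{-1/2}h_j^{-s}\le K\sqrt\zeta.$$
So for large $n$, every $\lambda_\xi$ belongs to $\mathcal H$ and is bounded away from zero. Let $P_\xi\in H_0$ have the hazard $e^{bz}\lambda_\xi$ and the same $p,G$ as $Q_{\beta,\gamma}$.

*Step 3: one observation.* The fields $\eta_j$ are independent. Hence the law $\bar P=E_\xi P_\xi$ has the cumulative hazard
$$\bar\Lambda(t|z,w)=-\log E_\xi\exp(-e^{bz}\Lambda_\xi)=e^{bz}\Bigl\{\Lambda^*-bz\sum_jH_{bz}(x_j)\Bigr\}.\tag{21}$$
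As $H_b(x_j)=e^{\vartheta^Tw}v_j^2$, we obtain
$$\bar\lambda(t|0,w)=\lambda^*(t|w),\qquad \bar\lambda(t|1,w)=\bigl\{\chi(t)e^{l(t)}+(1-\chi(t))e^b\bigr\}\lambda^*(t|w).$$
If $\beta\gamma>0$, then $\bar P=Q_{\beta,\gamma}$. If $\beta\gamma<0$, the hazards differ only on $[0,t_0]$, by $O(|\gamma|)$, and $n\gamma^2t_0=\zeta^2$. In both cases Lemma 3 gives $\|\bar P^n-Q^n_{\beta,\gamma}\|\to0$.

*Step 4: $n$ observations.* Let $\xi'$ be an independent copy of $\xi$. Let $\Gamma(\xi,\xi')$ be the quantity (18) for $P_\xi,P_{\xi'},\bar P$. Then $E\Gamma=0$, and
$$\int\frac{(dE_\xi P^n_\xi)^2}{d\bar P^n}=E(1+\Gamma)^n\le Ee^{n\Gamma}.$$
At each point, $\bar\lambda$ is a weighted average of the hazards $e^{bz}\lambda_\xi$. So (20) gives
$$|e^{bz}\lambda_\xi-\bar\lambda|\le K\varepsilon t^{-1/2}\quad\text{for all }\xi.$$

Change one variable $\xi_{ji}$. This affects only the points $w$ in a cube of side $3h_j$. There, by (20), the hazard changes by at most $K\varepsilon t_j^{-1/2}\mathbf 1_{I_j}(t)$, and the survival function by at most $K\varepsilon\sqrt t$. By (18), $\Gamma$ changes by at most
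$$Kh_j^d\Bigl\{\varepsilon^2t_j^{-1/2}\int_{I_j}t^{-1/2}dt+\varepsilon^3\int_0^1t^{-1/2}dt\Bigr\}\le K\varepsilon^2h_j^d.$$
The same holds for $\xi'_{ji}$. At most $Kh_j^{-d}$ variables with first index $j$ matter.

We now use the bounded differences inequality [16]: if a centred function $\Gamma$ of independent variables changes by at most $c_i$ with the $i$th variable, then $Ee^{n\Gamma}\le\exp(n^2\sum c_i^2/8)$. Together with (19), it gives
$$\log Ee^{n\Gamma}\le Kn^2\varepsilon^4\sum_jh_j^d\le Kn^2\varepsilon^4(nt_0)^{2\kappa-2}=K\zeta^2\to0.\tag{22}$$
Thus $\|E_\xi P^n_\xi-\bar P^n\|\to0$. With Step 3, this proves part 2.

For part 3, use the construction for $\beta\gamma>0$ with an arbitrary $h_0\le1$. Since $s=0$, the bound $|\lambda_\xi-\lambda^*|\le K\varepsilon$ suffices for $P_\xi\in H_0$ when $\varepsilon^2\le c_0$. Keep $n$ fixed and let $h_0\to0$ in the first inequality of (22). As $\bar P=Q_{\beta,\gamma}$, the claim follows. ∎

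## 5 Case of several levels

Suppose that $\mathcal Z$ contains a third value $z_*$, as in a dose trial. That variation in a regressor can separate frailty from time dependence goes back to Elbers and Ridder [7]. Here the heterogeneity may vary with time, and the separation is possible because its effect is not linear in $z$.

Set $t_*=\{2L\exp(L\max_{\mathcal Z}|z|)\}^{-1}$ and
$$U_2(b,t)=\bar R_{z_*}(b,t)-z_*\bar R_1(b,t)-(1-z_*)\bar R_0(t).$$
A compatible $b$ is now required to satisfy, in addition to (9),
$$|b|\,|U(b,t)|\le M\{|U_2(b,t)|+n^{-1/2}\},\qquad t\in\{t_*/3,\,2t_*/3,\,t_*\}.\tag{23}$$

**Theorem 3.** *Theorem 1 holds for this test. If $\beta\neq0$ and $\gamma/\beta\to0$, then parts 1 and 2 of Theorem 2 hold for this test and this set $\mathcal Z$, with $\rho_n$ replaced by*
$$\min\{\rho_n,\ n^{-1/2}/|\beta|\}.$$
*In particular, for fixed $\beta\ne0$ the boundary is $n^{-1/2}$ in both directions, for every $s\ge0$.*

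*Proof.* *Level.* For a smooth function $g$,
$$g(z_*)-z_*g(1)-(1-z_*)g(0)=\tfrac12z_*(z_*-1)g''(z')$$
for some $z'$ in the convex hull of $\{0,1,z_*\}$. For $g(z)=\exp(-e^{bz}x)$ and $r=e^{bz}$ we have
$$g''(z)=-b^2rx(1-rx)e^{-rx}.$$
If $|x|\le Lt_*$, then $r|x|\le1/2$. So $g''(z)$ is $-b^2x$ times a factor in $[c,K]$.

Under $H_0$, $|\Delta(t\wedge C|W)|\le Lt$. By (10) and (12), for the true $b$ and $t\le t_*$,
$$|EU_2(b,t)|\ge cb^2E\Delta^2(t\wedge C|W)\ge c|b|\,|EU(b,t)|.$$
By (11), condition (23) therefore holds with probability at least $1-\alpha/2$ if $M$ is large. It remains to apply Theorem 1 at level $\alpha/2$.

*Power.* The proof of part 1 of Theorem 2 still applies if $|\gamma|/\rho_n\to\infty$. So we may suppose that $\sqrt n|\beta\gamma|\to\infty$.

By (17), $\hat a\asymp|\beta|$ with probability tending to $1$. By (5), $\hat\rho=o_P(|\beta|)$. Hence (16) shows that, for compatible $b$,
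$$y:=|b-\beta|+|\gamma|=o_P(|\beta|).$$
By (3),
$$\Phi_r(A_z(t|w))=z\int_0^t\{\beta-b-\gamma F(u)\}\,d\Lambda^*(u|w)+O(y^2).$$
The main term is linear in $z$, so (13) gives $|U_2(b,t)|\le Ky^2+O_P(n^{-1/2})$. By (15) and (23),
$$|\beta|y\le Ky^2+O_P(n^{-1/2}).$$
Thus a compatible $b$ would give $|\beta\gamma|\le|\beta|y=O_P(n^{-1/2})$. The probability that one exists tends to $0$.

*Lower bound.* Suppose that $|\gamma|/\rho_n\to0$ and $\sqrt n|\beta\gamma|\to0$. Use the same reduction and the same prior as in Theorem 2. Only Step 3 changes.

We have $H'_{bz}(x)=H'_b(x)+O(|bx|)$ and $\sum_j|x_j\dot x_j|\le K\varepsilon^2$. So (21) gives
$$\bar\lambda(t|z,w)=e^{bz}\lambda^*\bigl\{1-z\chi\,(1-e^{l-b})\bigr\}+O(b^2\varepsilon^2).$$
By (3), the hazard under $Q_{\beta,\gamma}$ is
$$e^{bz}\lambda^*\{1+z(l-b)\}+O(\gamma^2).$$
The difference is $O(|\beta\gamma|)$ where $\chi=1$, and $O(|\gamma|)$ elsewhere. Its integrated square, multiplied by $n$, is $O(n\beta^2\gamma^2+\zeta^2)\to0$. Lemma 3 completes the proof. ∎

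## 6 Case of unbounded hazards

A known bound on the hazards cannot be dispensed with. Let $\mathcal Z=\{0,1\}$. Let $H_0^\infty$ consist of the laws which satisfy Assumptions A and (1), with any $b\in\mathbb R$ and any bounded measurable $\lambda\ge0$. Then only the crossing of survival functions can be detected.

**Theorem 4.** *Let $Q$ satisfy Assumptions A, with bounded hazards and survival functions $S_z(t|w)$.*

1. *If $S_1\le S_0$ almost everywhere, or $S_1\ge S_0$ almost everywhere, then $Q^n\varphi\le\sup_{P\in H_0^\infty}P^n\varphi$ for every $n$ and every test $\varphi$.*
2. *Otherwise, if $C=1$ under $Q$, there are tests of level $\alpha$ under $H_0^\infty$ whose power against $Q$ tends to $1$.*

*Proof.* For part 1 we hide a latent variable in $W$, as Shah and Peters [21] do for conditional independence. By symmetry, let $S_1\le S_0$. Extend both hazards by the value $1$ beyond time $1$.

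For $\xi$ uniform on $[0,1]$, the quantile transformation gives times $T_1(\xi,w)\le T_0(\xi,w)$ with survival functions $S_1,S_0$. Set
$$\lambda(t|w,\xi)=e^{-b/2}\mathbf 1_{\{t\ge T_1\}}+e^{b/2}\mathbf 1_{\{t\ge T_0\}},$$
and let $b\to\infty$.

Consider separately the events $\{T_1<T_0\}$ and $\{T_1=T_0\}$. On each, outside an event of vanishing probability, the failure time under the hazard $e^{bz}\lambda(t|w,\xi)$ is $T_z$ plus an independent exponential variable whose mean tends to $0$. Translation is continuous in $L^1$. So the law of one observation, averaged over $\xi$, tends to $Q$ in total variation.

Now divide $[0,1]^d$ into cubes of side $h$, and give each cube its own independent $\xi$. Every realization defines a law in $H_0^\infty$. With probability at least $1-n^2Lh^d$, the $W_i$ fall in distinct cubes and receive independent latent variables. Letting $h\to0$ and then $b\to\infty$ proves part 1.

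In part 2, there are times $t_\pm$ and sets $B_\pm$ of positive probability such that $\pm(S_0-S_1)(t_\pm|w)>0$ on $B_\pm$. Let $\bar U_\pm$ be the sample means of $\mathbf 1_{B_\pm}(W)(\iota_1-\iota_0)N(t_\pm)$. Under any law their expectations are
$$E\,\mathbf 1_{B_\pm}(W)(S_0-S_1)(t_\pm\wedge C|W),$$
with $S_0,S_1$ those of that law. These have opposite signs under $Q$, and cannot have opposite signs under $H_0^\infty$. Reject when
$$\min(\bar U_+,-\bar U_-)>L/\sqrt{n\alpha}.$$
Chebyshev's inequality gives both the level and the consistency. ∎

The results determine rates, and the constant $M$ supplied by the proofs is conservative. Identity (12) uses the known assignment probabilities and the absence of an effect of $Z$ on censoring. Observational covariates and treatment-dependent censoring are not covered.
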